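\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\VV}{\mathscr{V}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title[Isometries and asymmetries of copulas]{The isometries of the space of copulas and the relation between three types of asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
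The eight symmetries of the unit square act on bivariate copulas and preserve the supremum distance. We ask whether the space of copulas has any other isometries, and prove that it has none. For $d$-variate copulas with $d\ge3$ the only isometries are the permutations of variables. Both statements also hold for bijective isometries between connected open sets of copulas. Thus exactly three non-trivial isometries of bivariate copulas preserve the pointwise order. They give rise to radial asymmetry, non-exchangeability and opposite asymmetry. We determine the joint range of these three measures, which is a non-convex union of two congruent polytopes.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A copula describes the part of a joint distribution that does not depend on the marginals. In two variables it is a function on the square $\II^2$, where $\II=[0,1]$, and each symmetry of the square turns copulas into copulas. The transposition and the reflection
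\[
C^T(u,v)=C(v,u),\qquad C^{\sigma}(u,v)=v-C(1-u,v)
\]
generate a group of eight transformations, which we denote by $D_4$. Each of them preserves the supremum distance, and each $g\in D_4$ yields a measure of asymmetry $\|C-g(C)\|$.

The group $D_4$ was studied by Fuchs and Schmidt \cite{FS}, who singled out its subgroup of order-preserving elements; see \cite{Fu} for several variables. This subgroup sends $C$ to $C$, to $C^T$, to the survival copula $\widehat C$, and to $\widehat C^T$. The corresponding measures are the radial asymmetry, the non-exchangeability and the opposite asymmetry,
\begin{equation}\label{eq:mu}
\mu_R(C)=\|C-\widehat C\|,\qquad \mu_T(C)=\|C-C^T\|,\qquad \mu_A(C)=\|C-\widehat C^T\|.
\end{equation}
Copulas with $\mu_A(C)=0$ are called opposite symmetric \cite{DDU}. The sharp bound $\mu_T\le\frac13$ is due to Klement and Mesiar \cite{KM} and to Nelsen \cite{Ne07}, and its multivariate version to Harder and Stadtm\"uller \cite{HS}. Recently Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO} proved that the pairs $(\mu_R(C),\mu_T(C))$ fill a non-convex hexagon. Their paper is our starting point.

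In all this work the symmetries come from the square, while the asymmetry is measured in the metric space of copulas. We ask whether this metric space has symmetries that do not come from the square. Our first result is that it has none: every self-map that preserves the supremum distance belongs to $D_4$. In dimension $d\ge3$ every such map is a permutation of variables. We do not assume that the map is affine or monotone, and it suffices that it is defined on a connected open set and has open image.

It follows that \eqref{eq:mu} is the complete list of measures arising from non-trivial order-preserving isometries of bivariate copulas. Our second result gives all relations between them, that is, the set
\[
\Omega_{R,T,A}=\{(\mu_R(C),\mu_T(C),\mu_A(C)) : C\text{ a bivariate copula}\}.
\]
The hexagon of \cite{KKMO} is one of its projections.

The closest predecessor of the first result that we know is the theorem of Dolinar and Moln\'ar \cite{DM}, which describes the surjective isometries of univariate distribution functions in the supremum distance. Other distances are treated in \cite{Ge,GT} and in the survey \cite{Vi}. A standard first step in this area is a metric characterization of point masses, which is not available for copulas. The theorem of Mankiewicz \cite{Ma} on affinity of isometries does not apply either, since it needs interior points in a normed space. We are not aware of an earlier description of the isometries of the space of copulas.

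Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. The isometries are determined in Section~\ref{sec:iso}. Sections~\ref{sec:bounds} and~\ref{sec:real}, which do not depend on Section~\ref{sec:iso}, give the two inclusions that determine $\Omega_{R,T,A}$. Section~\ref{sec:concl} contains some final comments.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$. A \emph{$d$-copula} is the distribution function $C\colon\II^d\to\II$ of a probability measure $\nu_C$ on $\II^d$ with uniform one-dimensional marginals. The set $\CC_d$ of all $d$-copulas is convex, and it is compact in the supremum norm $\|\cdot\|$. Open sets and balls are always taken relative to $\CC_d$. We write $\Pi(u)=u_1\cdots u_d$ and $s^+=\max\{s,0\}$, and $|u|_1$, $|u|_\infty$ denote the usual norms of $u\in\RR^d$. The books \cite{DS,Nels} contain the general facts used below.

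Every copula satisfies
\begin{equation}\label{eq:lip}
C(u)-C(v)\le\sum_{i=1}^d(u_i-v_i)^+,\qquad u,v\in\II^d.
\end{equation}
In particular, the difference of two copulas is $1$-Lipschitz with respect to $|\cdot|_1$. A function with the boundary values of a copula that satisfies \eqref{eq:lip} is a \emph{quasi-copula}. Every bivariate quasi-copula lies between $W(u,v)=(u+v-1)^+$ and $M(u,v)=\min\{u,v\}$. The \emph{survival copula} of $C\in\CC_2$ is
\[
\widehat C(u,v)=u+v-1+C(1-u,1-v).
\]
This formula and \eqref{eq:mu} make sense for quasi-copulas as well.

Divide $\II^d$ into $n^d$ equal cells and spread the $\nu_C$-mass of each cell uniformly over that cell. The result is the \emph{checkerboard approximation} of $C$. It agrees with $C$ at the grid points, so its distance from $C$ is at most $d/n$.

\begin{definition}
A copula is \emph{regular} if it has a density that is bounded and bounded away from zero.
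\end{definition}

Regular copulas form a convex set. Mixing checkerboard approximations with $\Pi$ shows that this set is dense in $\CC_d$.

\begin{definition}
We put $G_2=D_4$. For $d\ge3$ we let $G_d$ be the group of transformations of $\CC_d$ given by the permutations of variables.
\end{definition}

\section{The main results}\label{sec:main}

The elements of $G_d$ are clearly isometries of $\CC_d$. The first theorem says that there are no others, even locally.

\begin{theorem}\label{th:iso}
Let $d\ge2$ and let $\UU,\VV\subseteq\CC_d$ be non-empty connected open sets. Every bijection $\Phi\colon\UU\to\VV$ that preserves the supremum distance is the restriction of an element of $G_d$. In particular, every distance-preserving map $\CC_d\to\CC_d$ belongs to $G_d$.
\end{theorem}

The last assertion follows from the first, because a distance-preserving self-map of a compact metric space is onto. The four elements of $D_4$ in the next corollary preserve the pointwise order. The other four are their compositions with $\sigma$, and they reverse it.

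\begin{corollary}
The order-preserving isometries of $\CC_2$ are the identity and the maps $C\mapsto\widehat C$, $C\mapsto C^T$ and $C\mapsto\widehat C^T$.
\end{corollary}

Let $\K\subset\RR^3$ be the convex hull of the origin and the points
\[
\V_0(\tfrac13,\tfrac13,\tfrac16),\quad \V_1(\tfrac13,\tfrac13,0),\quad \V_2(0,\tfrac14,\tfrac14),\quad \V_3(\tfrac14,\tfrac14,\tfrac14),\quad \V_4(\tfrac14,0,\tfrac14).
\]
Let $\K^*$ be its image under $(r,t,a)\mapsto(r,a,t)$.

\begin{theorem}\label{th:body}
We have $\Omega_{R,T,A}=\K\cup\K^*$. This set consists of all triples $(r,t,a)$ such that
\begin{gather}
|t-a|\le r\le t+a,\label{eq:I1}\\
4\max\{t,a\}\le1+r,\qquad t+a\le\tfrac12,\label{eq:I2}\\
4r\le1+\max\{t,a\},\qquad r+\min\{t,a\}\le\tfrac12.\label{eq:I3}
\end{gather}
The range of $(\mu_R,\mu_T,\mu_A)$ over all bivariate quasi-copulas is the same set.
\end{theorem}

The set is not convex, since the midpoint $(\frac13,\frac14,\frac14)$ of $\V_0$ and its mirror image violates \eqref{eq:I3}. The left-hand inequalities in \eqref{eq:I2} and \eqref{eq:I3} together give $r,t,a\le\frac13$. Two consequences can be read off at once.

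\begin{corollary}
\emph{(a)} The pairs $(\mu_T(C),\mu_A(C))$, $C\in\CC_2$, fill the pentagon with vertices $(0,0)$, $(\frac13,0)$, $(\frac13,\frac16)$, $(\frac16,\frac13)$, $(0,\frac13)$.

\emph{(b)} A triple in $[0,\frac14]^3$ belongs to $\Omega_{R,T,A}$ if and only if it satisfies the triangle inequalities \eqref{eq:I1}. The constant $\frac14$ cannot be increased.
\end{corollary}

We close the section with a lemma that will be used repeatedly. Put
\[
X=\{x\in(0,1]^d : x_i<1\text{ for at least two indices }i\},\qquad X^\circ=(0,1)^d.
\]
All copulas agree outside $X$.

\begin{lemma}\label{le:unique}
Let $x\in X$, $y\in\II^d$ and $\eps\in\{-1,1\}$. If $C\mapsto C(x)-\eps C(y)$ is constant on a non-empty open subset of $\CC_d$, then $y=x$ and $\eps=1$. In particular, $C\mapsto C(x)$ is not constant on any such subset.
\end{lemma}

\begin{proof}
The function is affine and $\CC_d$ is convex, so it is constant on $\CC_d$. Choose continuous piecewise linear functions $f_i$ on $\II$ with $f_i(0)=0$ and $f_i(x_i)=1$, and with $f_i(1)=0$ whenever $x_i<1$. Then $\psi(u)=\prod_i f_i(u_i)$ is the distribution function of a signed measure with bounded density. Its one-dimensional marginals vanish, because at least two of the $f_i$ vanish at $1$. So $\Pi+s\psi$ is a copula for small $s>0$, which gives $\eps\psi(y)=\psi(x)=1$.

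If $y_i\ne x_i$ for some $i$, we may also require $f_i(y_i)=0$, a contradiction. Hence $y=x$ and $\eps=1$. For the last assertion take $y=0$.
\end{proof}

\section{The isometries}\label{sec:iso}

This section proves Theorem~\ref{th:iso}. The idea is to express the value $C(x)$, for all $C$ in a small ball, through the distance from $C$ to one fixed copula. That copula has to turn \eqref{eq:lip} into an equality near $x$.

\begin{definition}
Let $x\in X^\circ$, $\eps\in\{-1,1\}$ and $\eta>0$. A copula $P$ has a \emph{kink} of sign $\eps$ and radius $\eta$ at $x$ if
\begin{equation}\label{eq:kink}
\eps\big(P(x)-P(u)\big)=\sum_{i=1}^d\big(\eps(x_i-u_i)\big)^+\qquad\text{whenever } |u-x|_\infty\le\eta.
\end{equation}
\end{definition}

For $d=2$ these are the local shapes of the classical bounds for copulas with a given value at one point \cite[Theorem 3.2.3]{Nels}. We first create a kink by a small, controlled change of a regular copula.

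\begin{lemma}\label{le:kink}
Let $H$ be a regular copula, $x\in X^\circ$ and $\eps\in\{-1,1\}$. There is a constant $\kappa$ such that for every sufficiently small $\eta>0$ some copula $P=H+\Theta+\Delta$ has a kink of sign $\eps$ and radius $\eta$ at $x$, where the functions $\Theta$ and $\Delta$ satisfy
\[
\|\Theta\|\le\kappa\eta^2,\qquad \|\Delta\|=\eps\Delta(x)\le2d\eta.
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $2\delta<\min_i\min\{x_i,1-x_i\}$. We call the $2^d$ subcubes of side $\delta$ at the vertices of $\II^d$ \emph{reservoirs}. Each has positive $\nu_H$-mass. For $\eta<\delta$ the reservoirs do not meet the \emph{slabs}
\[
S_i=\{w\in\II^d : |w_i-x_i|\le\eta\}.
\]
Let $Z$ be the set of points that lie in at least two slabs. We write $\Law(Y)$ for the law of a random vector $Y$.

\textbf{Step I.} We remove the mass from $Z$. The density of $H$ is bounded, so $m=\nu_H(Z)=O(\eta^2)$. Let $Y$ and $Y'$ be independent, with laws $\nu_H$ conditioned on $Z$ and on one reservoir, respectively. Let $Y^{(i)}$ be $Y'$ with its $i$-th coordinate replaced by $Y_i$, and put
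\[
\nu=\nu_H-m\Law(Y)-(d-1)m\Law(Y')+m\sum_{i=1}^d\Law(Y^{(i)}).
\]
The one-dimensional marginals have not changed. For small $\eta$ the measure $\nu$ is non-negative and every reservoir keeps at least half of its mass. Since $Y^{(i)}$ lies in no slab other than $S_i$, we have $\nu(Z)=0$. The distribution function of $\nu$ is $H+\Theta$ with $\|\Theta\|\le dm$.

\textbf{Step II.} We rearrange the mass in the slabs. Put $\alpha_i(w)=1$ if $w_i\le x_i$, and $\beta_i(w)=1$ if $w_j\le x_j$ for all $j\ne i$. Otherwise these functions take the value $-1$. For $1\le i\le d$ and $\tau\in\{-1,1\}$ let
\[
S_{i,\tau}=\{w\in S_i\setminus Z : \alpha_i(w)=\tau,\ \beta_i(w)=-\eps\tau\}.
\]
These sets are disjoint, and $m_{i,\tau}=\nu(S_{i,\tau})\le\eta$.

Suppose that $m_{i,\tau}>0$, and choose a reservoir on which $\alpha_i=-\tau$ and $\beta_i=\eps\tau$. Let now $Y$ and $Y'$ be independent, with laws $\nu$ conditioned on $S_{i,\tau}$ and on this reservoir. Exchanging their $i$-th coordinates gives two new vectors. The one with $i$-th coordinate $Y_i$, call it $U$, lies in $S_i\setminus Z$ and satisfies $\alpha_i(U)\beta_i(U)=\eps$. The other one, $U'$, lies in no slab. The signed measure
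\[
m_{i,\tau}\big(\Law(U)+\Law(U')-\Law(Y)-\Law(Y')\big)
\]
has vanishing one-dimensional marginals. Its distribution function at $u$ is
\[
-m_{i,\tau}\,\mathbb E\Big[\big(\ind_{\{Y_i\le u_i\}}-\ind_{\{Y'_i\le u_i\}}\big)
\Big(\prod_{j\ne i}\ind_{\{Y_j\le u_j\}}-\prod_{j\ne i}\ind_{\{Y'_j\le u_j\}}\Big)\Big].
\]
This is at most $m_{i,\tau}$ in absolute value. At $u=x$ the two factors equal $\tau$ and $-\eps\tau$, so the value there is $\eps m_{i,\tau}$.

Add all these signed measures to $\nu$. This empties the sets $S_{i,\tau}$, and it removes from each reservoir a multiple of $\nu$ of mass at most $2d\eta$. For small $\eta$ the result is therefore the measure of a copula $P=H+\Theta+\Delta$, with $\|\Delta\|=\eps\Delta(x)=\sum m_{i,\tau}\le2d\eta$.

\textbf{Step III.} We verify \eqref{eq:kink}. By construction $\nu_P(Z)=0$, and $\alpha_i\beta_i=\eps$ holds $\nu_P$-almost everywhere on $S_i$. Let $|u-x|_\infty\le\eta$. For $w\notin S_j$ the conditions $w_j\le u_j$ and $w_j\le x_j$ are equivalent. Hence
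\[
P(x)-P(u)=\sum_{i=1}^d\int_{S_i}\big(\ind_{\{w_i\le x_i\}}-\ind_{\{w_i\le u_i\}}\big)\ind_{\{\beta_i(w)=1\}}\,d\nu_P(w).
\]
In the $i$-th integral we may replace the condition $\beta_i(w)=1$ by $\alpha_i(w)=\eps$. The integrand then depends only on $w_i$, which is uniformly distributed. So the integral equals $(x_i-u_i)^+$ if $\eps=1$, and $-(u_i-x_i)^+$ if $\eps=-1$.
\end{proof}

\begin{proposition}\label{pr:distance}
Let $E$ be a regular copula, $x\in X^\circ$ and $\eps\in\{-1,1\}$. Every neighbourhood of $E$ contains a copula $P$, with a kink of sign $\eps$ at $x$, such that
\[
\|P-C\|=\eps\big(P(x)-C(x)\big)
\]
for all copulas $C$ in some open ball centred at $E$.
\end{proposition}

\begin{proof}
The function
\[
\phi(u)=\prod_{i=1}^d\min\Big\{\frac{u_i}{x_i},\frac{1-u_i}{1-x_i}\Big\}
\]
satisfies $\phi(x)=1$ and $0\le\phi(u)\le1-|u-x|_\infty$. It has a bounded signed density and vanishes on the boundary of the cube. So $H=E+\eps s\phi$ is a regular copula for small $s>0$. Fix such an $s$ and apply Lemma~\ref{le:kink}, with $\eta<1$ so small that $\kappa\eta\le s/4$. Choosing first $s$ and then $\eta$ small places $P$ in the given neighbourhood of $E$.

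Let $\|C-E\|<s\eta/4$ and $f=\eps(P-C)$. Then $\|f-s\phi-\eps\Delta\|\le s\eta/2$, and hence
\[
f(x)\ge s+\|\Delta\|-\tfrac{s\eta}{2}.
\]
For every $u$ we have $-f(u)\le\|\Delta\|+\frac{s\eta}{2}\le f(x)$. If $|u-x|_\infty\ge\eta$, then
\[
f(u)\le s(1-\eta)+\|\Delta\|+\tfrac{s\eta}{2}\le f(x).
\]
If $|u-x|_\infty\le\eta$, then \eqref{eq:lip} and \eqref{eq:kink} give $\eps(C(x)-C(u))\le\eps(P(x)-P(u))$, which again means $f(u)\le f(x)$. Thus $\|f\|=f(x)$.
\end{proof}

Next we transport these identities by an isometry. The use of a functional that attains the distance between two image points goes back to Figiel's work on isometric embeddings of normed spaces \cite{Fi}.

\begin{proposition}\label{pr:form}
Let $\Phi\colon\UU\to\VV$ be as in Theorem~\ref{th:iso}. For every $x\in X^\circ$ there exist $h(x)\in X$, $\eps(x)\in\{-1,1\}$ and $c(x)\in\RR$ such that
\begin{equation}\label{eq:form}
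\Phi(C)(x)=\eps(x)\,C(h(x))+c(x)\qquad\text{for all } C\in\UU.
\end{equation}
\end{proposition}

\begin{proof}
Put $\Psi=\Phi^{-1}$ and let $E\in\VV$ be regular. Proposition~\ref{pr:distance} provides $P,N\in\VV$ and an open ball $\VV_E\subseteq\VV$ centred at $E$ such that
\[
\|P-D\|=P(x)-D(x),\qquad \|D-N\|=D(x)-N(x)\qquad\text{for } D\in\VV_E.
\]
It follows that $\|P-N\|=\|P-D\|+\|D-N\|$. This number is positive, because $\VV_E$ has more than one element. Choose $y\in X$ and $\eps\in\{-1,1\}$ with $\eps(\Psi(P)-\Psi(N))(y)=\|P-N\|$. The inequalities
\[
\eps(\Psi(P)-\Psi(D))(y)\le\|P-D\|,\qquad \eps(\Psi(D)-\Psi(N))(y)\le\|D-N\|
\]
add up to an equality, so both are equalities. The second one says that, for a constant $c$,
\begin{equation}\label{eq:local}
D(x)=\eps\,\Psi(D)(y)+c\qquad\text{for all } D\in\VV_E.
\end{equation}

Suppose that two balls $\VV_E$ and $\VV_{E'}$ meet. Lemma~\ref{le:unique}, applied on the open set $\Psi(\VV_E\cap\VV_{E'})$, shows that they have the same triple $(y,\eps,c)$. So the triple is a locally constant function on the set of regular copulas in $\VV$.

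This set is connected. Indeed, any two of its points are joined by a finite chain of overlapping open balls in $\VV$. Picking a regular copula in each overlap, we obtain a polygonal path of regular copulas in $\VV$. Hence a single triple satisfies the equation in \eqref{eq:local} for all regular $D\in\VV$, and by density and continuity for all $D\in\VV$.
\end{proof}

\begin{proposition}\label{pr:cube}
In \eqref{eq:form} the sign $\eps(x)$ does not depend on $x$. The map $h$ is a composition of a permutation of coordinates and of reflections $x_i\mapsto1-x_i$.
\end{proposition}

\begin{proof}
Let $x_n\to x$ in $X^\circ$. Consider any subsequence along which $\eps(x_n)$ has a constant value $\eps$ and $h(x_n)$ converges to some $y\in\II^d$. Passing to the limit in \eqref{eq:form}, we see that $\eps(x)C(h(x))-\eps C(y)$ is constant on $\UU$. By Lemma~\ref{le:unique}, $y=h(x)$ and $\eps=\eps(x)$. So $h$ and the sign are continuous, and the sign is a constant $\eps$.

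If $h(x)=h(x')$, then $D(x)-D(x')$ is constant on $\VV$, and so $x=x'$. By invariance of domain, $h(X^\circ)$ is open in $\RR^d$ and therefore contained in $X^\circ$. The same holds for the map $h'$ belonging to $\Phi^{-1}$. Composing the two representations and using Lemma~\ref{le:unique} again, we find that $h$ and $h'$ are mutually inverse.

Fix $x\in X^\circ$. By Proposition~\ref{pr:distance}, $\UU$ contains copulas $P$ and $N$ with kinks of signs $1$ and $-1$ at $h(x)$. For $x'$ close to $x$ we obtain from \eqref{eq:kink}, \eqref{eq:form} and \eqref{eq:lip}
\begin{align*}
|h(x)-h(x')|_1&=(P-N)(h(x))-(P-N)(h(x'))\\
&=\eps\big[(\Phi(P)-\Phi(N))(x)-(\Phi(P)-\Phi(N))(x')\big]\le|x-x'|_1.
\end{align*}
Now let $z_s$, $s\in\II$, be a line segment in $X^\circ$. The set of $s$ with $|h(z_s)-h(z_0)|_1\le|z_s-z_0|_1$ is closed and contains $0$. By the estimate above its maximum cannot be smaller than $1$. Thus $h$ is $1$-Lipschitz, and so is $h'$. Consequently $h$ extends to a bijective isometry of $(\II^d,|\cdot|_1)$.

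Such an isometry permutes the vertices, since only they are at distance $d$ from another point. After composing it with reflections and a permutation of coordinates, we may assume that it fixes $0$ and the unit vectors $e_i$. It is then the identity, because $2u_i=1+|u|_1-|u-e_i|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
By Proposition~\ref{pr:cube} and continuity, \eqref{eq:form} extends to all $x\in\II^d$.

Let $d\ge3$ and suppose that $h$ involves a reflection. Then $h$ maps the centre of some facet $\{x_i=0\}$ to the centre $y$ of a facet $\{y_j=1\}$, and $y\in X$. By \eqref{eq:form} the value $C(y)$ is constant on $\UU$, which contradicts Lemma~\ref{le:unique}. So $h$ is a permutation of coordinates. For $d=2$, each of the eight possible maps $h$ belongs to an element of $D_4$. In both cases we can compose $\Phi$ with an element of $G_d$ and assume that
\[
\Phi(C)=\eps C+c\qquad\text{for all } C\in\UU,
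\]
with a sign $\eps$ and a fixed function $c$. The signed measure $\gamma=\nu_{\Phi(C)}-\eps\nu_C$ then does not depend on $C\in\UU$, and its total mass is $1-\eps$.

The set $\UU$ contains three copulas with mutually singular measures. To find them, take a fine checkerboard approximation of an element of $\UU$. Two more copulas arise by spreading the mass of each cell uniformly along its diagonal of direction $(1,1,\dots,1)$, or of direction $(-1,1,\dots,1)$. All three agree with the original copula on the grid, so they lie in $\UU$ if the grid is fine enough.

If $\eps=-1$, then $\gamma$ dominates each of the three measures. This is impossible, as its mass is $2$. So $\eps=1$, and $\gamma\ge-\nu_C$ for mutually singular measures $\nu_C$. This forces $\gamma\ge0$. Since its mass is $0$, we get $\gamma=0$ and $\Phi(C)=C$.
\end{proof}

\section{The bounds}\label{sec:bounds}

From now on $d=2$. Here we show that the triple $(r,t,a)=(\mu_R(C),\mu_T(C),\mu_A(C))$ of any quasi-copula $C$ satisfies \eqref{eq:I1}--\eqref{eq:I3}. For copulas, the first inequality in \eqref{eq:I2}, and both inequalities in \eqref{eq:I3} when $r\ge\frac14$, can be deduced from \cite[Propositions 4.1--4.3]{KKMO} applied to $C$ and $C^\sigma$. The inequality $t+a\le\frac12$ is not contained there. A change of coordinates lets us prove all of them together.

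Put $p=u+v-1$ and $q=v-u$, so that $\II^2$ becomes the set $|p|+|q|\le1$, and define
\[
F(p,q)=2C(u,v)-u-v+\tfrac12.
\]
The bounds $W\le C\le M$ and \eqref{eq:lip} give
\begin{equation}\label{eq:F}
|p|-\tfrac12\le F(p,q)\le\tfrac12-|q|,\qquad |F(p,q)-F(p',q')|\le\max\{|p-p'|,|q-q'|\}.
\end{equation}
Direct substitution shows that
\begin{gather*}
2r=\max\big(F(p,q)-F(-p,-q)\big),\\
2t=\max\big(F(p,q)-F(p,-q)\big),\qquad 2a=\max\big(F(p,q)-F(-p,q)\big).
\end{gather*}
Passing to $C^T$ replaces $F$ by $F(p,-q)$ and keeps $r,t,a$. Passing to $C^\sigma$ replaces $F$ by $-F(q,p)$, keeps $r$, and interchanges $t$ and $a$. Both operations preserve \eqref{eq:F}.

\begin{proposition}\label{pr:key}
Suppose that $F(p,q)-F(p',-q)=2m$, where $|p|=|p'|$ and $|q|\ge m\ge\frac14$. Then $a\le\frac12-m$.
\end{proposition}

\begin{proof}
Passing to $C^T$ if necessary, we assume that $q\ge m$. Write $b=|p|$, $H=F(p,q)$ and $L=F(p',-q)$. Since $H-L=2m$, $H\le\frac12-q$ and $L\ge b-\frac12$, we have
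\[
L\le\tfrac12-q-2m,\qquad H\ge b-\tfrac12+2m,\qquad b+q\le1-2m.
\]
In particular $b\le\frac14\le q\le\frac12$.

Take $x\ge0$ and $y$ with $x+|y|\le1$. Let $F_1$ be the larger and $F_0$ the smaller of the values $F(x,y)$ and $F(-x,y)$. By \eqref{eq:F},
\begin{align*}
F_1&\le\tfrac12-|y|, & F_1&\le L+\max\{x+b,|y+q|\},\\
F_0&\ge x-\tfrac12, & F_0&\ge H-\max\{x+b,|y-q|\}.
\end{align*}
We must show that $F_1-F_0\le1-2m$.

\textbf{Case I.} Let $|y+q|\le x+b$. Then
\[
F_1-F_0\le(L+x+b)-(x-\tfrac12)\le1-2m-q+b\le1-2m.
\]

\textbf{Case II.} Let $y+q<-(x+b)$. Then
\[
2F_1\le(L-y-q)+(\tfrac12+y)\le1-2q-2m\le1-4m,
\]
and the claim follows from $F_0\ge-\frac12$.

In the remaining cases $y+q>x+b$, so that $F_1\le L+y+q$.

\textbf{Case III.} Let also $|y-q|\le x+b$. Then
\[
2F_1\le(L+y+q)+(\tfrac12-y)\le1-2m,\qquad 2F_0\ge(H-x-b)+(x-\tfrac12)\ge2m-1.
\]

\textbf{Case IV.} Let also $q-y>x+b$. Then
\[
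F_1-F_0\le(L+y+q)-(H-q+y)=2q-2m\le1-2m.
\]

\textbf{Case V.} Let also $y-q>x+b$. Then
\[
F_1-F_0\le(\tfrac12-y)-(H-y+q)\le1-2m-b-q\le1-2m.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:bounds}
For every bivariate quasi-copula the triple $(r,t,a)$ satisfies \eqref{eq:I1}--\eqref{eq:I3}.
\end{theorem}

\begin{proof}
Each of the three transformations in \eqref{eq:mu} preserves distances and is the composition of the other two. This gives \eqref{eq:I1}. For the rest we may assume that $t\ge a$, passing to $C^\sigma$ otherwise.

Choose $(p,q)$ with $F(p,q)-F(p,-q)=2t$. By \eqref{eq:F} we have $|q|\ge t$ and $2t\le1-|p|-|q|$. Comparing both values with $F(-p,-q)$ gives $2t\le2r+2|p|$. Hence $2t\le1-(t-r)-t$, that is, $4t\le1+r$. The inequality $t+a\le\frac12$ follows from Proposition~\ref{pr:key} if $t\ge\frac14$, and from $a\le t$ otherwise. This proves \eqref{eq:I2} and shows that $a\le\frac14$.

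For $r\le\frac14$ the inequalities \eqref{eq:I3} are now clear. Let $r>\frac14$ and choose $(p,q)$ with $F(p,q)-F(-p,-q)=2r$. By \eqref{eq:F} we have $\max\{|p|,|q|\}\ge r$ and $2r\le1-|p|-|q|$.

Suppose that $|q|\ge r$. Comparing both values with $F(p,-q)$ gives $2r\le2t+2|p|$, and so $4r\le1+t$. Proposition~\ref{pr:key} gives $r+a\le\frac12$. If instead $|p|\ge r$, the same argument for $C^\sigma$ yields $4r\le1+a$ and $r+t\le\frac12$. Either pair of inequalities implies \eqref{eq:I3}.
\end{proof}

\section{Realizations}\label{sec:real}

It remains to construct the copulas. The measures \eqref{eq:mu} are not affine, so ordinary mixtures of extremal copulas need not realize the intermediate points. We mix mass matrices instead, and let the grid move with the matrix.

Let $\MM$ be the convex set of non-negative $8\times8$ matrices $B=(b_{ij})$ with total sum $1$ in which, for each $i$, the rows $i$ and $9-i$ and the columns $i$ and $9-i$ have a common sum $w_i$. Put $u_0=0$ and $u_i=w_1+\dots+w_i$, so that $u_{8-i}=1-u_i$. Let $C_B$ be the copula that spreads the mass $b_{ij}$ uniformly over $[u_{i-1},u_i]\times[u_{j-1},u_j]$. Degenerate cells carry no mass. Write
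\[
\mu(B)=\big(\mu_R(C_B),\mu_T(C_B),\mu_A(C_B)\big)
\]
and
\[
\ell(B)=\big((C_B-\widehat C_B)(u_2,u_5),\ (C_B-C_B^T)(u_2,u_5),\ (C_B-\widehat C_B^T)(u_1,u_4)\big).
\]

\begin{lemma}\label{le:convex}
The map $\ell$ is linear in $B$, and the set $\{B\in\MM : \mu(B)=\ell(B)\}$ is convex.
\end{lemma}

\begin{proof}
The copulas $\widehat C_B$, $C_B^T$ and $\widehat C_B^T$ belong to matrices obtained by permuting the entries of $B$, and they use the same grid as $C_B$. The value of each of these four copulas at $(u_i,u_j)$ is the sum of a fixed set of entries of $B$. In particular, $\ell$ is linear.

The difference of any two of the four copulas is affine in each variable on each cell, so its norm is attained at a grid point. Hence every coordinate of $\mu$ is a maximum of finitely many linear functions of $B$. The coordinates of $\mu-\ell$ are therefore convex and non-negative, and their common zero set is convex.
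\end{proof}

\begin{proposition}\label{pr:K}
We have $\K\cup\K^*\subseteq\Omega_{R,T,A}$.
\end{proposition}

\begin{proof}
Let $\pi$ be a permutation of $n\in\{4,6\}$ elements. Put
\[
(i_1,\dots,i_4)=(1,3,6,8)\quad\text{if } n=4,\qquad (i_1,\dots,i_6)=(1,2,4,5,7,8)\quad\text{if } n=6.
\]
Let $B_\pi\in\MM$ have the entry $1/n$ at the positions $(i_k,i_{\pi(k)})$ and zeros elsewhere. Its copula is the usual $n\times n$ checkerboard copula of $\pi$, whose value at $(\frac in,\frac jn)$ is $\frac1n\#\{k\le i : \pi(k)\le j\}$. The three transformations replace $\pi$ by $\widehat\pi$, $\pi^{-1}$ and $\widehat\pi^{-1}$, where $\widehat\pi(k)=n+1-\pi(n+1-k)$.

For $n=4$ both $(u_2,u_5)$ and $(u_1,u_4)$ equal $(\frac14,\frac24)$. For $n=6$ they equal $(\frac26,\frac46)$ and $(\frac16,\frac36)$. This gives the following table, with permutations in one-line notation.
\[
\renewcommand{\arraystretch}{1.3}
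\begin{array}{c|ccc|c}
\pi&\widehat\pi&\pi^{-1}&\widehat\pi^{-1}&\ell(B_\pi)\\ \hline
346512&562134&561243&435612&\V_0(\frac13,\frac13,\frac16)\\
345612&561234&561234&345612&\V_1(\frac13,\frac13,0)\\
2413&2413&3142&3142&\V_2(0,\frac14,\frac14)\\
2431&4213&4132&3241&\V_3(\frac14,\frac14,\frac14)\\
1432&3214&1432&3214&\V_4(\frac14,0,\frac14)
\end{array}
\]

We claim that $\mu(B_\pi)=\ell(B_\pi)$ in every row. Only the upper bounds need proof. Where the entry is $0$, the transformed permutation equals $\pi$. By Theorem~\ref{th:bounds} no coordinate of $\mu$ exceeds $\frac13$, which settles the entries $\frac13$. It also settles the entries $\frac14$, because for $n=4$ the coordinates of $\mu(B_\pi)$ are multiples of $\frac14$. For the entry $\frac16$ we use $t+a\le\frac12$.

The constant matrix gives the copula $\Pi$, with $\mu=\ell=(0,0,0)$. By Lemma~\ref{le:convex}, $\mu=\ell$ on the convex hull of these six matrices, and $\ell$ maps this hull onto $\K$. Passing from $C$ to $C^\sigma$ realizes $\K^*$.
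\end{proof}

\begin{proposition}\label{pr:cover}
Every triple $(r,t,a)$ satisfying \eqref{eq:I1}--\eqref{eq:I3} lies in $\K\cup\K^*$.
\end{proposition}

\begin{proof}
By symmetry we may assume that $t\ge a$. Suppose first that $t\ge r$. Put $b=a+r-t$, so that $0\le b\le r$. If $2b\le r$, then
\[
(r,t,a)=4(t-r)\V_2+6b\,\V_0+3(r-2b)\V_1,
\]
and the coefficients have sum $4t-r$. If $2b\ge r$, then
\[
(r,t,a)=4(t-r)\V_2+6(r-b)\V_0+4(2b-r)\V_3,
\]
and the coefficients have sum $2(t+a)$. In both cases they are non-negative, and their sum is at most $1$ by \eqref{eq:I2}. Since $\K$ contains the origin, $(r,t,a)\in\K$.

If $r\ge t$, then also $r\ge a$. We use the same formulas with the roles of $r$ and $t$ interchanged and with $\V_4$ in place of $\V_2$. The sums of the coefficients become $4r-t$ and $2(r+a)$, which are at most $1$ by \eqref{eq:I3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:body}]
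The triple of every quasi-copula satisfies \eqref{eq:I1}--\eqref{eq:I3} by Theorem~\ref{th:bounds}. Every solution of these inequalities lies in $\K\cup\K^*$ by Proposition~\ref{pr:cover}. Every point of $\K\cup\K^*$ is the triple of a copula by Proposition~\ref{pr:K}. Since copulas are quasi-copulas, the four sets coincide.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The space $\CC_d$ is homeomorphic to the Hilbert cube (see \cite{DFT}), so any copula can be moved to any other by a homeomorphism. The metric behaves in the opposite way. If some open ball around $C$, however small, is mapped isometrically onto an open ball around $D$ with $C$ going to $D$, then $D=g(C)$ for some $g\in G_d$ by Theorem~\ref{th:iso}.

Theorem~\ref{th:body} also explains the shape of the hexagon in \cite{KKMO}. It is the union of the projections of the convex sets $\K$ and $\K^*$. Its re-entrant vertex $(\frac3{10},\frac15)$ is the projection of the point $(\frac3{10},\frac15,\frac15)$, where the segment $\V_0\V_4$ crosses its mirror image.

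We have not determined the joint range that also includes the measures coming from the four order-reversing elements of $D_4$. We also do not know whether the local form of Theorem~\ref{th:iso} remains true when the image of $\Phi$ is not assumed to be open.

\end{document}
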